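\documentclass[twocolumn,nofootinbib]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\KPD}{K_{\rm PD}}

\begin{document}

\title{Elementary proofs for private bound entanglement and its classical counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Some quantum states yield a private key although no entanglement can be distilled from them. Ozols, Smith and Smolin found a classical counterpart: distributions that yield key if the parties may add noise to their data, but none by public discussion followed by error correction and privacy amplification on the unmodified data. Their proof passes through entanglement distillation. We give a short classical proof. An inequality between four probabilities, preserved by public discussion, implies that the eavesdropper can guess either party's data as well as the other party can. An explicit $3\times3$ table satisfies this inequality, and its key rate with noise is seen by hand to be positive. The table also gives a two-qutrit private bound-entangled state. Finally, we reprove their theorem that lifts classical rates to quantum ones, without the hashing inequality and assuming only that the eavesdropper's variable is a function of the other two.
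\end{abstract}

\maketitle

\section{Introduction}

Two parties, Alice and Bob, can often turn noisy correlations into a key that is hidden from an eavesdropper Eve, even though she hears all they say~\cite{CK78,AC93,Maurer93}. The correlations may come from many copies of a distribution $P_{ABE}$ or of a quantum state $\ket{\psi}_{ABE}$. The best numbers of key bits per copy are denoted by $K(P_{ABE})$ and $K(\psi_{ABE})$.

Each setting has a standard method. In the quantum case one distills maximally entangled pairs by local operations and classical communication (LOCC) and measures them. The best rate of such pairs is $D(\psi_{ABE})$. This method can fail completely: there are \emph{private bound-entangled} states, for which $D=0<K$~\cite{HHHO05,HPHH08}.

In the classical case one holds a public discussion and then applies error correction and privacy amplification (EC+PA). That is, one party learns the other's string, and both hash it. The best rate is $\KPD(P_{ABE})$. What this method leaves out is \emph{noisy processing}, in which a party first replaces the data by the output of a stochastic map.

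Ozols, Smith and Smolin~\cite{OSS14} connected the two settings by two theorems. The first says that for \emph{unambiguous} distributions each classical rate is at most the corresponding quantum rate. The second says that some of these distributions have $\KPD=0<K$. To obtain $\KPD=0$, they lift the discussion to a quantum protocol and identify its rate with a coherent information. They then apply the hashing inequality~\cite{DW05} and the undistillability of states with positive partial transpose~\cite{HHH98}. Their examples with $K>0$ come from numerical optimization, apart from a $4\times5$ one with rational entries. They remark that they know no classical proof.

Recently Pauwels, Gisin and Renner~\cite{PGR26}, in the paper that establishes the existence of bound information, distilled key from certain $3\times3$ distributions of Gisin and Wolf~\cite{GW00} by filtering blocks of copies with ternary codes. These distributions are unambiguous and come from states with positive partial transpose. They therefore give further exact examples of $\KPD=0<K$ when combined with the same quantum argument.

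We prove both theorems of~\cite{OSS14} by elementary means, and independently of each other. The vanishing of $\KPD$ comes down to multiplying two inequalities. The positivity of $K$ is read off from a single copy of a $3\times3$ table. The lifting theorem becomes the evaluation of one inner product.

We quote two standard results, both also used in~\cite{OSS14}. First, for any finite random variables $X,B,E$ held by Alice, Bob and Eve, one-way EC+PA achieves every key rate below
\begin{equation}
  I(X;B)-I(X;E), \label{eq:rate}
\end{equation}
where $I$ is the mutual information in bits~\cite{CK78,AC93,Maurer93,MW00}. Second, a state with positive partial transpose has $D=0$~\cite{HHH98}. The second result is needed only for Corollary~\ref{cor:PBE}.

\section{Construction}

All alphabets are finite. A distribution $P_{ABE}$ with probabilities $p(a,b,e)$ is \emph{unambiguous} if each of the three variables is a function of the other two. Its associated states are
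\begin{equation}
  \ket{\psi}_{ABE}=\sum_{a,b,e}\sqrt{p(a,b,e)}\,\ket{a}\ket{b}\ket{e}
\end{equation}
and $\rho_{AB}=\tr_E\proj{\psi}$.

Write $p(a,b)$ for the marginal of Alice and Bob. We say that $P_{ABE}$ satisfies the \emph{cross inequality} if
\begin{equation}
  p(a,b)\,p(a',b')\le p(a,b')\,p(a',b) \label{eq:cross}
\end{equation}
whenever $p(a,b,e)>0$ and $p(a',b',e)>0$ for a common $e$. This condition is symmetric in Alice and Bob. It relaxes the determinant condition that~\cite{OSS14} uses to make $\rho_{AB}$ \emph{PT-invariant}, that is, equal to its partial transpose (see Appendix~\ref{apx:PT}).

Our example has $A,B\in\{0,1,2\}$ and a parameter $t>0$. Set $p(a,b)=w_{ab}/Z$, where
\begin{equation}
  w=\begin{pmatrix}
    2t & 2t & 1\\
    2t & 2t & 2\\
    2t & t  & 1
  \end{pmatrix},
  \qquad Z=11t+4, \label{eq:w}
\end{equation}
and rows belong to Alice. Eve receives the symbol $*$ if $A=B$, and the unordered pair $\{A,B\}$ otherwise. This is Eve's variable in the smallest example of~\cite{OSS14}; only the weights differ.

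The distribution is clearly unambiguous. Two distinct cells with the same symbol are either $(i,i),(j,j)$ or $(i,j),(j,i)$. Hence Eq.~\eqref{eq:cross} follows from
\begin{equation}
  w_{ii}w_{jj}=w_{ij}w_{ji}, \label{eq:minors}
\end{equation}
where both sides equal $4t^2$ for the pair $\{0,1\}$ and $2t$ for the other two pairs.

We also need notation for protocols. Alice and Bob start with strings $A^n$ and $B^n$ and exchange public messages. Each message is drawn at random according to the sender's string and the earlier messages. Let $M$ be the transcript. At the end they draw keys $S,S'\in\{1,\dots,N\}$ in the same way, without announcing them. Their \emph{records} are
\[
  U=(A^n,S),\qquad V=(B^n,S').
\]
Given $M=m$, the records $u=(a,s)$, $v=(b,s')$ and Eve's string $e$ have distribution
\begin{equation}
  q_m(u,v,e)\propto p^n(a,b,e)\,f_m(u)\,g_m(v). \label{eq:rect}
\end{equation}
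Here $p^n$ is the distribution of $n$ independent copies, $f_m$ is the product of the probabilities of Alice's choices, and $g_m$ is that of Bob's. This is the familiar rectangle property of interactive protocols (see, e.g.,~\cite{GGK20}).

The protocol has \emph{error} at most $\varepsilon$ if $\Pr[S\ne S']\le\varepsilon$ and both keys are $\varepsilon$-secret. For $S$ this means that the law of $(S,E^n,M)$ changes by at most $\varepsilon$ in total variation when $S$ is replaced by an independent uniform key. Then $K(P_{ABE})$ is the supremum of the rates $\frac1n\log_2N$ attainable with $n\to\infty$ and $\varepsilon\to0$. For $\KPD(P_{ABE})$ we require in addition:
\begin{enumerate}
\item[(R)] One party can compute, from his or her own record and $M$, a guess for the other's record that is wrong with probability at most $\varepsilon$.
\end{enumerate}
Error correction provides exactly this. Appendix~\ref{apx:protocols} checks that (R) covers each description of $\KPD$ given in~\cite{OSS14}, so our upper bounds on $\KPD$ hold for all of them. By symmetry we always take the guessing party to be Bob.

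\section{Results}

We begin with the lifting theorem. It needs only one of the three conditions in the definition of unambiguity.

\begin{theorem}\label{thm:lift}
Suppose that $E$ is a function of $(A,B)$, as it is for every unambiguous distribution. Then
\begin{align}
  D(\psi_{ABE})&\ge\KPD(P_{ABE}), \label{eq:liftD}\\
  K(\psi_{ABE})&\ge K(P_{ABE}). \label{eq:liftK}
\end{align}
\end{theorem}

\begin{proof}
If Alice and Bob measure $\ket{\psi}$ in the standard basis and find $(a,b)$, Eve is left with the basis vector $\ket{e}$ determined by $(a,b)$. The three parties then share exactly the classical source $P_{ABE}$. This gives Eq.~\eqref{eq:liftK}, which goes back to~\cite{CEHHOR07}.

For Eq.~\eqref{eq:liftD}, they run the classical protocol in superposition. Alice then disposes of her string by measuring it in the Fourier basis, and Bob uses his guess to cancel the resulting phase. Appendix~\ref{apx:lift} carries this out: a protocol with (R), error $\varepsilon\le\frac12$ and $N$ key values yields, from the same number of copies, a maximally entangled state of rank $N$ with fidelity at least $(1-2\varepsilon)^2$.
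\end{proof}

The separation of $\KPD$ from $K$ does not use Theorem~\ref{thm:lift}. It rests on the following observation.

\begin{lemma}\label{lem:guess}
If $P_{ABE}$ satisfies the cross inequality, then Eve can guess $A$ with at least as high a success probability as Bob.
\end{lemma}

\begin{proof}
Order Alice's alphabet. An optimal guess for Bob, on seeing $b$, is the first $a$ that maximizes $p(a,b)$. Suppose that this guess is right on two possible outcomes $(a,b,e)$ and $(a',b',e)$ with $a<a'$. Then
\[
  p(a,b)\ge p(a',b),\qquad p(a',b')>p(a,b').
\]
Since $p(a,b)>0$, the product of these inequalities is strict, which contradicts Eq.~\eqref{eq:cross}. So for each $e$, all outcomes on which Bob is right have the same value of $A$. Eve guesses that value, and is right whenever Bob is.
\end{proof}

\begin{theorem}\label{thm:sep}
Every distribution that satisfies the cross inequality has $\KPD=0$. For $t\ge36$, the unambiguous distribution of Eq.~\eqref{eq:w} has $\KPD=0$ and $K>0$.
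\end{theorem}

\begin{proof}
\emph{No key without noise.} The cross inequality passes from $p$ to $p^n$ by multiplying over the copies. It then passes to each $q_m$ in Eq.~\eqref{eq:rect}, because both sides gain the same factor $f_m(u)f_m(u')g_m(v)g_m(v')$. Apply Lemma~\ref{lem:guess} to each $q_m$ and average over $m$. By (R), Eve guesses $U$, and with it $S$, with probability at least $1-\varepsilon$. Secrecy limits this probability to $1/N+\varepsilon$. Thus $\varepsilon\ge\frac14$ whenever $N\ge2$, and $\KPD=0$.

\emph{Key with noise.} In the example, let Alice set $X=A$ if $A\in\{0,1\}$, and let $X$ be a fair coin if $A=2$. The joint probabilities of $X$ with each observation, multiplied by $Z$, are
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{l|cc}
              & X=0    & X=1    \\ \hline
  B=0         & 3t     & 3t     \\
  B=1         & 5t/2   & 5t/2   \\
  B=2         & 3/2    & 5/2    \\ \hline
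  E=*         & 2t+1/2 & 2t+1/2 \\
  E=\{0,1\}   & 2t     & 2t     \\
  E=\{0,2\}   & t+1    & t      \\
  E=\{1,2\}   & t/2    & t/2+2
\end{array}
\]
The binary entropy $h$ satisfies\footnote{Indeed, $1-h(\frac{1+\delta}{2})=\sum_{k\ge1}\delta^{2k}/[2k(2k-1)\ln2]$ for $|\delta|\le1$. The coefficients are positive and sum to $1$, and the first exceeds $\frac12$.} $\delta^2/2\le1-h(\frac{1+\delta}{2})\le\delta^2$. So a row $(x,y)$ contributes to $Z[1-H(X|B)]$, or to $Z[1-H(X|E)]$, at most $(x-y)^2/(x+y)$ and at least half of that. Only three rows have $x\ne y$, and they give
\begin{align*}
  Z\,[I(X;B)-I(X;E)]
  &\ge\frac18-\frac1{2t+1}-\frac4{t+2}\\
  &>\frac18-\frac9{2t}\ge0
\end{align*}
for $t\ge36$. Hence $K>0$ by Eq.~\eqref{eq:rate}.
\end{proof}

The reason for Bob's advantage is simple. His value $B=2$ is rare, but he knows when it occurs, and then $X$ has a fixed bias. Eve cannot tell the rare cells $(0,2)$ and $(1,2)$ from the common cells $(2,0)$ and $(2,1)$, in which $X$ is pure noise. So Bob's information is of order $1/t$ and Eve's is $O(1/t^2)$. A comparison of linear with quadratic information is also used by Zhu and Wang~\cite{ZW26} for quantum channels. Keeping two of Alice's values and randomizing the third follows the numerical solution in~\cite{OSS14}.

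The quantum consequence needs only Eq.~\eqref{eq:liftK}, the easy half of Theorem~\ref{thm:lift}.

\begin{corollary}\label{cor:PBE}
If $P_{ABE}$ is unambiguous, $K(P_{ABE})>0$, and $\rho_{AB}$ is PT-invariant, then $\ket{\psi}_{ABE}$ is private bound-entangled. This applies to the two-qutrit state given by Eq.~\eqref{eq:w} for every $t\ge36$.
\end{corollary}

\begin{proof}
PT-invariance gives $D(\psi_{ABE})=0$~\cite{HHH98}, and Eq.~\eqref{eq:liftK} gives $K(\psi_{ABE})>0$. In the example, the only nonzero off-diagonal entries of $\rho_{AB}$ are
\begin{align*}
  \bra{ii}\rho_{AB}\ket{jj}&=\sqrt{w_{ii}w_{jj}}/Z,\\
  \bra{ij}\rho_{AB}\ket{ji}&=\sqrt{w_{ij}w_{ji}}/Z,
\end{align*}
for $i\ne j$. Partial transposition exchanges them, and they are equal by Eq.~\eqref{eq:minors}.
\end{proof}

\section{Implications for classical key agreement}

The proof shows where the standard method breaks down. Under the cross inequality, any discussion that lets Bob recover Alice's string lets Eve recover it too, so privacy amplification has nothing to work with. No protocol with (R) produces even one key bit with error below $\frac14$, however many copies and rounds it uses. Noisy processing escapes the obstruction because Bob has to learn only $X^n$.

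The argument is not tied to our example. It applies to every unambiguous distribution with PT-invariant $\rho_{AB}$ (Appendix~\ref{apx:PT}), and so to the whole construction of~\cite{OSS14}. It also applies to the Gisin--Wolf distributions studied in~\cite{PGR26}. For these, Eq.~\eqref{eq:cross} reads $4\le\alpha(5-\alpha)$, which holds throughout their bound-entangled range $3<\alpha\le4$.

Related limitations are known for other classes of protocols. Vippathalla \emph{et al.}~\cite{VCKZ21} show that, with two messages, having both parties recover the whole source can be a suboptimal way to obtain key. Tsurumaru~\cite{Tsurumaru26} limits linear two-way postprocessing in six-state quantum key distribution and, as we do, compares Eve's guessing probability with Bob's.

\section{Conclusions}

The need for noisy processing in two-way key distillation has a classical explanation. The cross condition, introduced in~\cite{OSS14} to control a partial transpose, also forces Eve to guess right whenever Bob's optimal guess is right. Together with one explicit table, this proves the separation in the smallest dimensions found there, $d_A=d_B=3$ and $d_E=4$.

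We chose the weights for ease of verification. The key rate they certify is much smaller than the numerically optimized rates of~\cite{OSS14}, which we have not tried to reproduce. We also do not address the question, raised there, of whether equality holds in Theorem~\ref{thm:lift} for unambiguous distributions.

\appendix

\section{Protocols without noisy processing}\label{apx:protocols}

Our protocols draw each output afresh, but private coins kept between rounds add nothing. Given a strategy with coins, let $F_m(a)$ be the probability that Alice, holding $a$ and receiving Bob's messages in a partial transcript $m$, sends her messages in $m$. She may as well draw her next output $z$, whether message or key, with probability $F_{mz}(a)/F_m(a)$, and Bob may do likewise. These ratios telescope. Since the two parties' coins are independent of each other and of the source, the joint law of strings, transcript and keys is unchanged.

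Ref.~\cite{OSS14} describes the protocols that define $\KPD$ in two ways. Both lead to (R).

In the first, a public discussion is followed by EC+PA on the original variables and the messages, in either direction. This is how the rate in Eq.~\eqref{eq:rate}, evaluated after the discussion, is attained. Count the error-correcting message and the choice of hash function as part of $M$. The receiving party then recovers the other's string and key with vanishing error, which is (R).

In the second, the parties destroy no information, and everything except the keys is finally handed to Eve. Let $T$ be what Alice hands over, so that $(S,T,M)$ determines $A^n$. Let her announce $T$ as a last message. The key stays secret, since Eve was to receive $T$ anyway. Bob now recovers $U$ whenever $S'=S$, which again is (R).

\section{PT-invariance}\label{apx:PT}

Suppose that $E$ is a function of $(A,B)$. The entry $\bra{ab}\rho_{AB}\ket{a'b'}$ equals $\sqrt{p(a,b)p(a',b')}$ if the two cells occur with the same symbol of Eve, and is zero otherwise. If $\rho_{AB}$ is PT-invariant, then
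\[
  \bra{ab}\rho_{AB}\ket{a'b'}=\bra{ab'}\rho_{AB}\ket{a'b}.
\]
When $(a,b)$ and $(a',b')$ share a symbol, the left side is positive, so the right side must be $\sqrt{p(a,b')p(a',b)}$. Thus Eq.~\eqref{eq:cross} holds, with equality.

\section{Classical-quantum correspondence}\label{apx:lift}

Here we complete the proof of Eq.~\eqref{eq:liftD}. Running a key protocol coherently and finishing with a Fourier measurement is the idea of Devetak and Winter~\cite{DW05}. In our setting it can be applied directly to the given classical protocol, so neither a quantum coding theorem nor Uhlmann's theorem is needed.

Take a protocol with (R) and error $\varepsilon\le\frac12$, and start from $\ket{\psi}^{\otimes n}$. Whenever Alice would draw an output $z$ with probability $\pi(z|a)$, she applies the isometry $\ket{a}\mapsto\sum_z\sqrt{\pi(z|a)}\,\ket{a}\ket{z}$. Bob does likewise. Messages are measured and announced, as in~\cite{OSS14}, while keys are left unmeasured. Each transcript $m$ occurs with its classical probability and leaves the state
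\[
  \sum_{a,s,v,e}\sqrt{q(a,s,v,e)}\,\ket{a,s}\ket{v}\ket{e},
  \qquad q=q_m.
\]

Fix $m$, and let $(\hat a(v),\hat s(v))$ be Bob's guess. Label Alice's strings by the integers modulo $d$, and put $\omega=\exp(2\pi i/d)$. Alice measures her string in the Fourier basis and announces the outcome $j$. Bob multiplies $\ket{v}$ by $\omega^{-j\hat a(v)}$. The unnormalized state is now $\ket{\chi_j}/\sqrt d$, where
\[
  \ket{\chi_j}=\sum_{a,s,v,e}\omega^{j(a-\hat a(v))}\sqrt{q(a,s,v,e)}\,\ket{s}\ket{v}\ket{e}.
\]

Let $r(s,e)$ be the probability, given $m$, that $S=s$, $E^n=e$ and Bob's guess is right. Define unit vectors $\ket{\beta_{s,e}}$ by
\[
  \sqrt{r(s,e)}\,\ket{\beta_{s,e}}=\sum_{v:\,\hat s(v)=s}\sqrt{q(\hat a(v),s,v,e)}\,\ket{v}.
\]
If $r(s,e)=0$, adjoin a new basis vector to Bob's space to serve as $\ket{\beta_{s,e}}$. Each $v=(b,s')$ contributes to at most one of these sums, since it determines $s$ and, through the pair $(\hat a(v),b)$, also $e$. The vectors are therefore orthonormal, and Bob can finish with an isometry that takes $\ket{\beta_{s,e}}$ to $\ket{s}\ket{e}$. This isometry turns the unit vector
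\[
  \ket{\tau}=\sum_{s,e}\sqrt{q(e)/N}\,\ket{s}\ket{\beta_{s,e}}\ket{e}
\]
into $\ket{\Phi}=N^{-1/2}\sum_s\ket{s}\ket{s}$ tensored with a state of the other registers. Here $q(e)$, and $q(s,e)$ below, denote marginals of $q$. Hence the output $\sigma$ of Alice and Bob has fidelity $\bra{\Phi}\sigma\ket{\Phi}$ at least the mean of $|\braket{\tau}{\chi_j}|^2$ over $m$ and uniform $j$.

Averaging $\ket{\chi_j}$ over $j$ removes all terms with $a\ne\hat a(v)$. Since $r(s,e)\le q(s,e)$, we get
\begin{align*}
  \frac1d\sum_j\braket{\tau}{\chi_j}
  &=\sum_{s,e}\sqrt{r(s,e)\,q(e)/N}\\
  &\ge\sum_{s,e}\min\{r(s,e),\,q(e)/N\}\\
  &\ge\sum_{s,e}\min\{q(s,e),\,q(e)/N\}-\gamma_m\\
  &=1-\delta_m-\gamma_m.
\end{align*}
Here $\gamma_m=1-\sum_{s,e}r(s,e)$ is the probability that Bob's guess is wrong given $m$, and $\delta_m$ is the total variation distance between $q(s,e)$ and $q(e)/N$. By (R) and secrecy, each has mean at most $\varepsilon$ over $m$. The Cauchy--Schwarz inequality now gives $\bra{\Phi}\sigma\ket{\Phi}\ge(1-2\varepsilon)^2$.

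Every step was LOCC, and $n$ and $N$ are unchanged. Letting $\varepsilon\to0$ proves Eq.~\eqref{eq:liftD}. \qed

\end{document}
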